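# On choosing mixture components in high dimensions under an unknown common covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of the number of components in Normal mixtures with an unknown common covariance. The dimension $p$ and sample size $n$ satisfy $p/n\to\gamma\in(0,1)$, the number of components is bounded, and the weights and Mahalanobis distances stay fixed. We find the exact detection threshold $\gamma_c$, given by a finite-dimensional variational formula. For $\gamma>\gamma_c$ no test consistently separates the mixture from a single Normal, uniformly over affine transformations of the data. For $\gamma<\gamma_c$ affine-invariant Bayes factors with full-support priors grow exponentially, at a rate that we determine. In that regime one estimator, not claimed to be computationally efficient, recovers the number of components for every two-component mixture and almost every other mixture. We also find the limit of invariant posterior model probabilities. For fixed absolutely continuous priors on weights and standardized means, they are consistent on average over the prior if and only if the undetectable mixtures receive zero prior mass. Thus a non-local prior whose density vanishes only at degenerate mixtures no longer enforces parsimony.

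## 1. Introduction

Normal mixtures with a common covariance are a basic tool for finding subpopulations, and are often fitted when the number of variables is comparable to the sample size. Pure noise then has projections that look clustered (Bickel et al., 2018). Our main contributions are to determine when components can be detected and counted in this regime, and to characterize the affine-invariant priors under which Bayesian model selection succeeds.

Consider independent $y_1,\ldots,y_n\in\mathbb R^p$ from

$$
\mathcal M_k:\quad \sum_{j=1}^k\eta_jN(\mu_j,\Sigma),\qquad k\in\{1,\ldots,K\},
$$

where all parameters are unknown. Throughout, $K\ge2$ is fixed and $p/n\to\gamma\in(0,1)$.

Fúquene, Steel and Rossell (2019) proposed choosing $k$ with non-local priors (NLPs), whose density vanishes at mixtures with a redundant component. For fixed $p$ they showed that NLPs add a penalty on overfitted models. They calibrated the prior through $\kappa=(\mu_1-\mu_2)^\top\Sigma^{-1}(\mu_1-\mu_2)$, using that an equal-weight pair is bimodal when $\kappa>4$. One motivation was the result of Johnson and Rossell (2012) that NLPs restore posterior consistency in certain high-dimensional regressions. This raises two questions for mixtures. What separation can the data support when $p$ is large, and what form of non-locality does consistency require?

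For known spherical covariance, high-dimensional thresholds were studied by Lesieur et al. (2016), Miolane (2017), Banks et al. (2018) and El Alaoui and Jordan (2018). There the sample covariance carries signal, which is lost when $\Sigma$ is unrestricted. For unknown $\Sigma$, Verzelen and Arias-Castro (2017) obtained two-component detection rates without sharp constants. Davis et al. (2021) showed that maximum likelihood clusters two components optimally when $n$ exceeds $p$ by a logarithmic factor. Chandra et al. (2023) showed that Bayesian clustering can degenerate as $p\to\infty$ with $n$ fixed. Order estimation under separation conditions was recently studied by Gassiat and Naulet (2026) and Qing (2026). To our knowledge the exact threshold under unknown $\Sigma$ was open, even for two components.

To state it we remove the nuisance parameters. Let $d=K-1$. A *shape* $\omega=(\eta,m_1,\ldots,m_k)$ consists of weights in the closed simplex and points $m_j\in\mathbb R^d$. Let $z$ have distribution $\eta$, let $e\sim N(0,I_d)$ be independent of $z$, and put

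$$
\Lambda=I+\operatorname{Cov}(m_z),\qquad s=\Lambda^{-1/2}(m_z-Em_z+e).
$$

Then $s$ has mean zero and identity covariance. Every distribution in $\mathcal M_k$ can be written as

$$
y_i=b+D\begin{pmatrix}s_i\\ \xi_i\end{pmatrix},\qquad \xi_i\sim N(0,I_{p-d}),\tag{1.1}
$$

with $D$ nonsingular and all $s_i,\xi_i$ independent. The $\|m_i-m_j\|$ are the Mahalanobis distances between components.

**Definition 1.** For a $d\times d$ matrix $\Gamma\succeq0$, let $\mathcal I_\omega(\Gamma)$ be the mutual information between $s$ and $\Gamma^{1/2}s+\zeta$, where $\zeta\sim N(0,I_d)$ is independent of $s$. Set

$$
\Phi_\gamma(\omega)=\sup_{\Gamma\succeq0}\left\{\frac{1-\gamma}{2}\log\det\Big(I+\frac{\Gamma}{1-\gamma}\Big)-\mathcal I_\omega(\Gamma)\right\},\tag{1.2}
$$

and $\gamma_c(\omega)=\inf\{\gamma\in(0,1):\Phi_\gamma(\omega)=0\}$.

We show that $\Phi_\gamma$ is the exponential rate of the Bayes factor and that $\gamma_c$ is the threshold.

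The proof passes to the orthogonal complement of the column space of the data, which resembles a negatively spiked Wishart model. This duality appears in Bandeira et al. (2020), and Perry et al. (2018) gave second-moment bounds for such models. We compute the limiting log-likelihood ratio using an interpolation in the style of Guerra (2003) and a comparison argument from the Hamilton–Jacobi approach (Dominguez and Mourrat, 2024). Barbier et al. (2019) proved related formulas for generalized linear models with isotropic designs. To cover non-invariant tests we construct a suitable prior after reducing by the triangular group, a strategy due to Giri et al. (1963).

Section 2 formulates the priors, states the results and discusses elicitation. Section 3 describes the estimator of $k$, and Section 4 concludes. All proofs are in the Supplementary material.

## 2. Prior formulation and threshold properties

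The maximal invariant under $y_i\mapsto b+Dy_i$ is the column space $U$ of the centred $n\times p$ data matrix. It is a $p$-dimensional subspace of $\mathbb H=\mathbf 1^\perp\subset\mathbb R^n$. Its law $P_\omega$ depends only on the shape, and under $\mathcal M_1$ it is the uniform law $P_0$. Let $L_\omega=dP_\omega/dP_0$. Given a prior $\pi_k$ on $k$-component shapes and model probabilities $P(\mathcal M_k)>0$, define

$$
B_{k,1}=\int L_\omega(U)\,\pi_k(d\omega),\qquad P(\mathcal M_k\mid y)\propto P(\mathcal M_k)B_{k,1}.\tag{2.1}
$$

These are the ordinary Bayes factors when $(b,\Sigma)$ has the right Haar prior $|\Sigma|^{-(p+1)/2}\,db\,d\Sigma$ and $\mu_j=b+\Sigma^{1/2}O(m_j,0)$, with $O$ a uniform orthogonal matrix (Wijsman, 1967; Berger et al., 1998). We write $B^\circ$ for (2.1) under a fixed prior $\pi^\circ$ with full support on the $K$-component shapes. Smaller mixtures are included through zero weights.

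### 2.1. The threshold

**Proposition 1.**

(i) The functions $\Phi_\gamma(\omega)$ and $\gamma_c(\omega)$ are continuous, and $\Phi_\gamma(\omega)>0$ if and only if $\gamma<\gamma_c(\omega)$. Always $\gamma_c<1$, and $\gamma_c=0$ if and only if $s$ is Normal.

(ii) If $s$ is not Normal, $\gamma_c(\eta,tm_1,\ldots,tm_k)$ is strictly increasing in $t>0$, with range $(0,1)$.

**Theorem 1.** Let $p/n\to\gamma\in(0,1)$ and let $\omega_n\to\omega$ be shapes.

(i) In $P_{\omega_n}$-probability,
$$
n^{-1}\log L_{\omega_n}\longrightarrow\Phi_\gamma(\omega).
$$
The same limit holds for $n^{-1}\log B_{k,1}$ if $\pi_k$ is fixed and its support contains $\omega$.

(ii) If $\gamma>\gamma_c(\omega)$, the total variation distance between $P_{\omega_n}$ and $P_0$ tends to zero.

(iii) If $\gamma>\gamma_c(\omega)$, no sequence of tests of $\mathcal M_1$ against the shape $\omega$, invariant or not, has both error probabilities tending to zero uniformly in $(b,D)$.

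By Part (i) and Markov's inequality, rejecting $\mathcal M_1$ when $B^\circ>n$ is consistent against every shape with $\gamma<\gamma_c$. By Part (iii) this threshold is minimax. Part (ii) says that beyond it every invariant procedure behaves as it would on Normal data. This includes the BIC, the AIC and likelihood ratio tests.

The proof holds for any $d\ge1$ in which the shape can be represented, so $\Phi_\gamma$ does not depend on that choice. For two components (1.2) is therefore a scalar maximization, and Proposition 1(ii) converts $\gamma_c$ into a critical value of $\kappa$.

We next count components. Let $c_j=\Lambda^{-1/2}(m_j-Em_z)$ be the component means of $s$. Call a shape with $k\ge2$ *generic* if

$$
(c_i-c_j)^\top\sum_{l\in G}\eta_lc_l\neq0\quad\text{for all }i\ne j\text{ and all }\emptyset\ne G\subsetneq\{1,\ldots,k\}.\tag{2.2}
$$

For $k=2$ this holds whenever the weights are positive and the means differ. For any $k$ it holds Lebesgue almost everywhere: each expression is a rational function of $\omega$, and collinear means show that it is not identically zero.

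**Theorem 2.** Let $p/n\to\gamma\in(0,1)$. The randomized invariant estimator $\hat k$ of Section 3 has the following properties.

(i) $P_\omega(\hat k>k)\le2n\exp(-2n^{1/4})$ for every $k$-component shape.

(ii) $P_\omega(\hat k=k)\to1$ for every generic $k$-component shape with $\gamma<\gamma_c(\omega)$.

For generic shapes the transition is thus all or nothing. Once the mixture can be told from a single Normal, all its components can be counted, including pairs that would be undetectable on their own.

### 2.2. Parsimony enforcement

**Theorem 3.** Let $p/n\to\gamma\in(0,1)$ and consider (2.1).

(i) Let the shape priors depend on $n$ and converge weakly to probability measures $\pi_k$ with $\pi_k(\gamma_c=\gamma)=0$. Put $u_k=\pi_k(\gamma_c<\gamma)$, so that $u_1=1$. If the data come from $\mathcal M_1$, or from any shape with $\gamma_c<\gamma$, then in probability
$$
B_{k,1}\to u_k,\qquad P(\mathcal M_k\mid y)\to\frac{P(\mathcal M_k)u_k}{\sum_lP(\mathcal M_l)u_l}.
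$$

(ii) Let the $\pi_k$ be fixed and absolutely continuous. Then Part (i) applies, and for each $k\ge2$,
$$
\int_{\{\gamma_c>\gamma\}}E_\omega\{1-P(\mathcal M_k\mid y)\}\,\pi_k(d\omega)\to0.
$$

(iii) In the setting of Part (ii), let the true shape be generic, with $k^*$ components and $\gamma_c>\gamma$. If the density of $\pi_{k^*}$ is bounded away from zero near it, then $B_{k,1}/B_{k^*,1}\to0$ in probability for all $k<k^*$.

**Corollary 1.** For fixed absolutely continuous shape priors the following are equivalent.

(a) $P(\mathcal M_1\mid y)\to1$ in probability under $\mathcal M_1$.

(b) The posterior probability of the true model tends to one in probability when the model and shape are drawn from the prior.

(c) $\pi_k(\gamma_c<\gamma)=0$ for all $k\ge2$.

Condition (c) is the high-dimensional replacement for non-locality. Near $\mathcal M_1$ it is stronger, because $\{\gamma_c<\gamma\}$ is an open neighbourhood of the Normal shapes. Every fixed prior with almost everywhere positive density fails it, however quickly that density vanishes at degenerate mixtures. Near a detectable mixture with fewer components it is weaker, since no vanishing is required there.

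### 2.3. Prior elicitation

For two components, the moment prior of Fúquene et al. (2019) gives $\kappa$ a Gamma distribution with shape $p/2+1$. Their default sets its scale so that $P(\kappa<4)=0.05$. One of their suggestions for the weights is a symmetric Dirichlet with parameter $p+1$. We combine these choices with the right Haar prior in (2.1), in place of their proper prior on location and covariance.

**Corollary 2.** Let $\omega_4$ be the equal-weight shape with $\kappa=4$. Then $0<\gamma_c(\omega_4)<0.034$. Under the prior just described:

(i) If $\gamma<\gamma_c(\omega_4)$, then $B_{2,1}\to0$ in probability under $\mathcal M_1$.

(ii) If $\gamma>\gamma_c(\omega_4)$, then $B_{2,1}\to1$ in probability under both $\mathcal M_1$ and $\omega_4$.

With 29 or fewer observations per variable, this calibration asymptotically targets mixtures that cannot be detected. Corollary 1 suggests restricting the prior to $\{\gamma_c>\gamma\}$ instead.

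## 3. Estimating the number of components

Take an integer $h$ with $n^{3/4}\le h<(n-p-1)/2$, and split the data into batches of sizes $n_1=n-2h$, $h$ and $h$.

1. Using the first batch and the prior $\pi^\circ$, draw from the posterior of the column space of the centred matrix with rows $s_i$. Draw $v$ uniformly from the sphere of radius $\sqrt{n_1}$ in that space.
2. Regress $v$ on the first batch by least squares, with an intercept. Let $x_i$ be the predictions for the second batch.
3. Draw independent uniform variables $t\in[0,1]$ and $\theta\in[0,2\pi]$. Set $v_i'=0$ on the first batch and $v_i'=\cos(tx_i+\theta)$ on the second. Regress $v'$ on these two batches and predict the third.
4. Let $\hat k_h$ be the smallest $k$ such that the empirical distribution of these predictions is within Kolmogorov distance $n^{-1/4}$ of a univariate $k$-component Normal mixture with common variance. Cap it at $K$, and set it to 1 if the fitted slope is zero.

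Let $\hat k=\max_h\hat k_h$, with $\hat k=1$ if no $h$ is admissible. Step 1 finds a direction carrying some signal, and Step 3 turns it into one that separates every pair of means.

## 4. Conclusions

When $p$ is proportional to $n$, a single number $\gamma_c$ governs detection, the counting of generic components, and the limit of invariant posterior model probabilities. Consistency of those probabilities requires the prior to exclude a region whose boundary is given by (1.2).

The results are asymptotic and concern a common covariance. We have not treated inverse Wishart priors, the boundary $\gamma=\gamma_c$, or the counting of non-generic components. For detectable mixtures we rule out posterior overfitting on average over the prior, not at each fixed shape. Finally, we give no efficient algorithm for $B^\circ$ or for Step 1, and Davis et al. (2021) give evidence of a computational gap in the related clustering problem.

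# Supplementary material

## S1. Conventions and standard facts

Write $\delta=1-\gamma$, $\|\cdot\|$ for the Frobenius norm, and $\Pi_E$ for the orthogonal projection onto $E$. A *standard matrix* has independent $N(0,1)$ entries. The matrices $S$ and $\Xi$ have rows $s_i$ and $\xi_i$, and a tilde denotes column centring. Constants $C$ do not depend on $n$.

Laws $P_n$ are *contiguous* to $Q_n$ if $Q_n(\mathcal A_n)\to0$ implies $P_n(\mathcal A_n)\to0$. This holds if $dP_n/dQ_n$ is tight under $P_n$. It also holds if the laws share the marginal of some variable and the conditional divergence $\mathrm{KL}(P_n\|Q_n)$ given that variable is $O_P(1)$. Contiguity is transitive and is preserved by Markov kernels.

**F1** (Bardet et al., 2018). The convolution of $N(0,I_d)$ with a law supported in a ball satisfies a Poincaré inequality whose constant depends only on the radius. Poincaré inequalities tensorize.

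**F2** (Guo et al., 2005; El Alaoui and Montanari, 2022). Suppose that, in addition to other data, we observe $tX+W_t$, where $X$ has all moments and $W$ is an independent Brownian motion. Let $\hat X_t$ and $\mathcal C_t$ be the posterior mean and covariance. By time $t$, the log-likelihood ratio against pure noise has increased by $\frac12\int_0^t\|\hat X_u\|^2du$ plus a centred martingale of variance $\int_0^tE\|\hat X_u\|^2du$. Moreover $\frac d{dt}E\|\hat X_t\|^2=E\|\mathcal C_t\|^2$.

**F3** (Eaton, 1989, Ch. 7). For $N\ge d+d'$, a $d\times d'$ block $M$ of a uniform orthogonal $N\times N$ matrix has density $\alpha_N\det(I-MM^\top)^{(N-d-d'-1)/2}$ on $\{MM^\top\prec I\}$. The constants $\alpha_N$ increase with $N$, and $\alpha_N\sim(N/2\pi)^{dd'/2}$.

**F4** (Bartlett decomposition). A standard $N\times p$ matrix with $p\le N$ equals $\Theta T$, where $\Theta$ is a uniform orthonormal frame and $T$ is an independent upper triangular matrix. The entries $T_{jj}\sim\chi_{N-j+1}$ and $T_{jl}\sim N(0,1)$, $l>j$, are independent.

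**F5** (Hunt–Stein; Lehmann and Romano, 2005, Section 8.5). If a dominated testing problem is invariant under translations and triangular linear maps with positive diagonal, every test can be replaced by one invariant under that group without increasing either worst-case error.

## S2. Proof of Proposition 1

Put $R=\Gamma(I+\Gamma)^{-1}$, and let $\mathcal D_\omega(R)$ be the divergence of the law of $R^{1/2}s+(I-R)^{1/2}\zeta$ from $N(0,I)$. Then $\mathcal I_\omega(\Gamma)=\frac12\log\det(I+\Gamma)-\mathcal D_\omega(R)$, so

$$
\Phi_\gamma(\omega)=\sup_{0\preceq R\prec I}\{\mathcal D_\omega(R)-\operatorname{tr}g_\gamma(R)\},\qquad g_\gamma(r)=\int_0^r\frac{\gamma u\,du}{2(1-u)(1-\gamma+\gamma u)}.\tag{S1}
$$

For $r>0$, $g_\gamma(r)$ increases strictly in $r$ and in $\gamma$, and it diverges as $r\to1$. Also $g_\gamma(r)\ge\frac\gamma2\sum_{l\ge2}r^l/l$.

*Part (i).* The $\chi^2$ divergence $\chi^2_\omega$ of $s$ from $N(0,I)$ is finite and continuous in $\omega$, because the component covariance is $\Lambda^{-1}\preceq I$. Expand the density ratio in Hermite polynomials in an eigenbasis of $R$. The terms of degrees one and two vanish. Adding noise multiplies each squared coefficient of degree $l$ by at most $\|R\|_{\rm op}^l$. Hence

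$$
\mathcal D_\omega(R)\le\chi^2_\omega\|R\|_{\rm op}^3.\tag{S2}
$$

Let $\omega$ range over a compact set and $\gamma$ over $[\gamma_0,1]$, with $\gamma_0>0$. By (S2) there is $c>0$ such that the objective in (S1) is negative at every nonzero $R$ outside $\{c\le\|R\|_{\rm op}\le1-c\}$. Let $\Psi(\gamma,\omega)$ be its maximum on that set, so that $\Phi=\max(0,\Psi)$.

By dominated convergence $\mathcal D$ is jointly continuous. Thus $\Psi$ is continuous and strictly decreasing in $\gamma$, and it has the sign of $\gamma_c-\gamma$. This proves the continuity statements and the criterion for $\Phi_\gamma>0$. At $\gamma=1$ the objective equals $-\mathcal I_\omega(\Gamma)$, so $\Psi<0$ and $\gamma_c<1$. If $s$ is Normal then $\mathcal D_\omega=0$. Otherwise $\mathcal D_\omega(I/2)>0$, and the objective is positive for small $\gamma$.

*Part (ii).* Let $\omega_t$ have means $tm_j$, with $t<1$. Its standardized variable has the law of $Ts+(I-T^2)^{1/2}\zeta$, where $T^2=t^2\Lambda\{t^2\Lambda+(1-t^2)I\}^{-1}\prec I$. By polar decomposition, $\mathcal D_{\omega_t}(R)=\mathcal D_\omega(TRT)$.

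At $\gamma=\gamma_c(\omega_t)$ some $R\ne0$ makes the objective for $\omega_t$ zero. Since $\operatorname{tr}g_\gamma(TRT)<\operatorname{tr}g_\gamma(R)$, we obtain $\Phi_\gamma(\omega)>0$. This gives strict monotonicity, and continuity gives the limit zero as $t\to0$.

Finally, let $v$ be a unit eigenvector of $\operatorname{Cov}(m_z)$ with eigenvalue $\sigma^2>0$. Conditioning on $z$ gives
$$
\mathcal I_{\omega_t}(rvv^\top)\le\log k+\tfrac12\log\{1+r/(1+t^2\sigma^2)\}.
$$
Taking $r=t^2\to\infty$ in (1.2) shows that $\gamma_c(\omega_t)\to1$. ∎

## S3. Auxiliary lemmas to prove Theorem 1

Fix $\lambda>0$ and put $\beta=\lambda/(1+\lambda)$. Let $X$ be an $n\times d$ matrix whose rows are independent copies of $s$ under $\omega_n\to\omega$. Define

$$
\Omega_X=I+\lambda XX^\top/n,\qquad J_X=I-\Omega_X^{-1}.
$$

Since $X^\top X/n\to I$ in every $L^q$, we have $E\|J_X-\beta XX^\top/n\|\to0$.

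In the *auxiliary model* we observe a $j\times n$ matrix $A$ whose rows are independent $N(0,\Omega_X^{-1})$ given $X$. We also observe $X\Gamma^{1/2}+Z$, with $Z$ standard. Let $\ell_{j,\Gamma}$ be the log-likelihood ratio of these data against standard matrices. Write $\langle\cdot\rangle$ for posterior expectation and $x,x^1,x^2,\ldots$ for conditionally independent posterior draws. Each draw has the same marginal law as $X$. Put

$$
F(j,\Gamma)=\frac{E\ell_{j,\Gamma}}n,\qquad \hat X=\langle x\rangle,\qquad \hat Q=\frac{\hat X^\top\hat X}n,\qquad Q(j,\Gamma)=E\hat Q.
$$

Independent Gaussian channels combine by adding their matrices $\Gamma$. Hence $0\preceq Q\preceq I$, $Q$ is nondecreasing in $\Gamma$, and F2 gives, for $H\succeq0$,

$$
\frac d{dt}F(j,\Gamma+tH)=\frac12\operatorname{tr}\{HQ(j,\Gamma+tH)\}.\tag{S3}
$$

Also $F(0,\Gamma)\to\psi_\omega(\Gamma):=\frac12\operatorname{tr}\Gamma-\mathcal I_\omega(\Gamma)$, locally uniformly. By the chain rule,

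$$
\Delta(j,\Gamma):=n\{F(j+1,\Gamma)-F(j,\Gamma)\}=E\,\mathrm{KL}\big(\langle N(0,\Omega_x^{-1})\rangle\,\|\,N(0,I)\big).
$$

Convexity of the divergence shows that $\Delta$ is nondecreasing in $j$ and in $\Gamma$.

Finally, put
$$
\psi(H)=\tfrac12\{\operatorname{tr}H-\log\det(I+H)\},\qquad \psi^*(R)=-\tfrac12\{\operatorname{tr}R+\log\det(I-R)\}.
$$
For $0\preceq R\prec I$ we have $\psi^*(R)=\sup_{H\succeq0}\{\frac12\operatorname{tr}(HR)-\psi(H)\}$, attained when $R=H(I+H)^{-1}$.

**Lemma S1.** Uniformly over $j\le n$ and bounded $\Gamma$, $\operatorname{Var}(\ell_{j,\Gamma})\le Cn$.

**Proof.** Write $A=G\Omega_X^{-1/2}$ with $G$ standard. The map $X\mapsto\Omega_X^{-1/2}$ is $\sqrt{\lambda/n}$-Lipschitz. Indeed, it is a block of the function $(1+\lambda t^2/n)^{-1/2}$ applied to the symmetric dilation of $X$, and scalar Lipschitz constants carry over to symmetric matrices in Frobenius norm. So the derivative of the data with respect to $(X,G,Z)$ has operator norm at most $C(1+\|G\|_{\rm op}/\sqrt n)$.

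The gradients of $\ell$ in the two data matrices are $-\lambda A\langle xx^\top\rangle/n$ and $\hat X\Gamma^{1/2}$. Their norms are at most $\lambda\|G\|_{\rm op}\langle\|x\|^2\rangle/n$ and $C\|\hat X\|$. Both are $O(\sqrt n)$ in every $L^q$. The result follows from F1 and Hölder's inequality. ∎

**Lemma S2.** Fix $H\succeq0$ and $\epsilon>0$. Uniformly over $j\le n$ and bounded $\Gamma$:

(a) $\Delta(j,\Gamma)\ge\frac14E\|\langle J_x\rangle\|^2$.

(b) $\Delta(j,\Gamma)\ge\frac\beta2\operatorname{tr}\{HQ(j,\Gamma)\}-\psi(H)-o(1)$.

(c) $\Delta(j,\Gamma)\le\psi^*\big(\beta Q(j,\Gamma+\epsilon I)\big)+o(1)$.

**Proof.** Let $B\succeq0$ be an $n\times n$ function of the data. The variational inequality for the divergence, applied to $a\mapsto-a^\top Ba/2$, gives
$$
\Delta\ge E\{\tfrac12\operatorname{tr}(B\langle J_x\rangle)-\psi(B)\}.
$$
Optimizing over $B$ and using $\psi^*(R)\ge\|R\|^2/4$ proves (a). For (b), write $\hat X=\sqrt n\,\Theta\hat Q^{1/2}$ with $\Theta^\top\Theta=I$. Take $B=\Theta H\Theta^\top$, replace $J_x$ by $\beta xx^\top/n$, and use $\langle xx^\top\rangle\succeq\hat X\hat X^\top$.

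For (c), let $h=n^{-1/4}$. Since $\operatorname{tr}Q$ is monotone and at most $d$, there is $\Gamma'=\Gamma+uI$, with $0\le u\le\epsilon-h$, such that

$$
\operatorname{tr}\{Q(j,\Gamma'+hI)-Q(j,\Gamma')\}\le d/\lfloor\epsilon/h\rfloor=o(1).\tag{S4}
$$

Write $Q=Q(j,\Gamma')$. Both $\Delta$ and $\psi^*$ are monotone, so it suffices to prove $\Delta(j,\Gamma')=\psi^*(\beta Q)+o(1)$.

*Step 1: $\hat Q$ concentrates.* Add the observations $tX+W_t$ for $t\le h$. By (S4) and orthogonality of martingale increments, $E\|\hat X_t-\hat X_0\|^2=o(n)$ uniformly in $t\le h$. The same holds if we observe only $(tX+W_t)v$, for a fixed unit vector $v$.

In the latter experiment, F2 shows that the log-likelihood ratio increases by $\frac12nh\,v^\top\hat Qv+o(nh)$ in $L^1$. By Lemma S1 at $\Gamma'$ and $\Gamma'+hvv^\top$, this increase has standard deviation $O(\sqrt n)=o(nh)$. So $v^\top(\hat Q-Q)v\to0$ in $L^1$, and by polarization $\hat Q-Q\to0$.

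*Step 2: overlaps of posterior draws concentrate.* In the full experiment, F2 gives a time $t\le h$ with $E\|\mathcal C_t\|^2\le nd/h=o(n^2)$. Conditioning on the data at time zero,
$$
\mathcal C_0=E(\mathcal C_t\mid\text{data})+\operatorname{Cov}(\hat X_t\mid\text{data}).
$$
The last term has expected trace $o(n)$, so $E\|\mathcal C_0\|=o(n)$. Given the data, $x^{1\top}x^2$ has mean $n\hat Q$, and each entry has variance at most $\|\mathcal C_0\|^2+2\|\mathcal C_0\|\|\hat X\|^2=o_P(n^2)$. Therefore, in probability,
$$
x^{1\top}x^2/n-Q\to0,\qquad x^\top x/n\to I.
$$

*Step 3: the predictive law.* We have $\Delta(j,\Gamma')=E(\rho\log\rho)$, where
$$
\rho=\Big\langle\det(I+\lambda x^\top x/n)^{1/2}\exp\{-\lambda\|x^\top a\|^2/(2n)\}\Big\rangle
$$
and $a\sim N(0,I_n)$ is independent of the data. Take any sequence of pairs $(j,\Gamma)$, and pass to a subsequence on which $Q$ converges. Call the limit $Q$ as well. By Step 2, the vectors $x^{l\top}a/\sqrt n$ converge jointly in law to $Q^{1/2}\zeta_0+(I-Q)^{1/2}\zeta_l$, with independent standard Normal $\zeta_0,\zeta_1,\ldots$

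The determinants have bounded moments of all orders. Writing powers of $\rho$ as averages over independent posterior draws, all moments of $\rho$ therefore converge to those of
$$
\rho_\infty=(1+\lambda)^{d/2}E_{\zeta_1}\exp\{-\lambda\|Q^{1/2}\zeta_0+(I-Q)^{1/2}\zeta_1\|^2/2\}.
$$
This variable is bounded, so $\rho\to\rho_\infty$ in law, and $\rho\log\rho$ is uniformly integrable. A Gaussian integral identifies $\rho_\infty$ as the density of $N(0,I-\beta Q)$ relative to $N(0,I)$, evaluated at $\zeta_0$. Hence $E(\rho_\infty\log\rho_\infty)=\psi^*(\beta Q)$. ∎

**Lemma S3.** If $m/n\to\delta\in(0,1)$, then $\ell_{m,0}/n$ converges in $L^2$ to
$$
\Phi^\beta_\gamma(\omega)=\sup_{H\succeq0}\{\psi_\omega(\beta\delta H)-\delta\psi(H)\}.
$$
Moreover $\Phi_\gamma^\beta(\omega)\uparrow\Phi_\gamma(\omega)$ as $\beta\uparrow1$.

**Proof.** The last statement holds because $\psi_\omega$ is continuous and nondecreasing, and $\beta=1$ gives (1.2) with $\Gamma=\delta H$. By Lemma S1 it remains to find the limit of $F(m,0)$.

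*Lower bound.* Fix $H$ and $\epsilon>0$. For $u\in[0,\epsilon]$ put $t_j=u+(m-j)/n$. Let $q_j(t)=\frac\beta2\operatorname{tr}\{HQ(j,t\beta H)\}$, which is nondecreasing and bounded. By (S3) and Lemma S2(b),
$$
n\{F(j+1,t_{j+1}\beta H)-F(j,t_j\beta H)\}\ge q_j(t_j-1/n)-q_j(t_j)-\psi(H)-o(1).
$$
The average over $u$ of the difference of the $q_j$ terms is $O(1/(n\epsilon))$. Sum over $j<m$, let $n\to\infty$, and then let $\epsilon\to0$. Since $F$ is Lipschitz along this ray,
$$
\liminf F(m,0)\ge\psi_\omega(\beta\delta H)-\delta\psi(H).
$$

*Upper bound.* Fix $\delta'\in(\delta,1)$. For $j\le m$ put $\tau_j=\delta'-j/n$, which is bounded away from zero for large $n$, and define
$$
\bar F_j=\max_{\Gamma\succeq0}\big\{F(j,\Gamma)-\tau_j\psi\big(\Gamma/(\beta\tau_j)\big)\big\}.
$$
We have $F(j,\Gamma)\le F(j,0)+\operatorname{tr}\Gamma/2$, while the penalty grows like $\operatorname{tr}\Gamma/(2\beta)$. As $\beta<1$, the maximizers are uniformly bounded.

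Let $\Gamma$ be a maximizer at $j\ge1$, and put $H=\Gamma/(\beta\tau_j)$ and $R=H(I+H)^{-1}$. The penalty has gradient $R/(2\beta)$ and bounded Hessian. For a unit vector $v$ and $\epsilon,r>0$, (S3) and maximality give

$$
\begin{aligned}
\frac r2v^\top Q(j,\Gamma+\epsilon I)v&\le F(j,\Gamma+\epsilon I+rvv^\top)-F(j,\Gamma)\\
&\le\frac{\epsilon\operatorname{tr}R+rv^\top Rv}{2\beta}+C(\epsilon+r)^2.
\end{aligned}
$$

Taking $r=\sqrt\epsilon$ yields $\beta Q(j,\Gamma+\epsilon I)\preceq R+C\sqrt\epsilon I$. The eigenvalues of $R$ are bounded away from 1, so for small $\epsilon$ Lemma S2(c) gives
$$
\Delta(j-1,\Gamma)\le\Delta(j,\Gamma)\le\psi^*(R)+C\sqrt\epsilon+o(1).
$$

The derivative of the penalty in $\tau$ is $\psi(H)-\frac12\operatorname{tr}(HR)=-\psi^*(R)$. Using $\Gamma$ as a candidate at $j-1$, we obtain
$$
n(\bar F_j-\bar F_{j-1})\le\Delta(j-1,\Gamma)-\psi^*(R)+O(1/n)\le C\sqrt\epsilon+o(1).
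$$
Thus $F(m,0)\le\bar F_m\le\bar F_0+C\sqrt\epsilon+o(1)$, and $\bar F_0\to\Phi^\beta_{1-\delta'}(\omega)$. Let $\epsilon\to0$ and then $\delta'\downarrow\delta$. The last limit is valid because the maximizers stay bounded. ∎

The next lemma compares the mixture with the auxiliary model at $\Gamma=0$. Let $V$ be the column space of the uncentred matrix $[S,\Xi]$, so that $U=\Pi_{\mathbb H}V$.

**Lemma S4.**

(a) There is a Markov kernel from $U$ to an $(n-1-p)\times n$ matrix with the following property. Under $P_0$ its output is standard. Under $P_{\omega_n}$ its law is contiguous to that of $A$ in the auxiliary model with shape $\omega_n$.

(b) Let $\epsilon_n=(1+\lambda p/n)^{-1}$. For large fixed $\lambda$ we can write $S=\sqrt{1-\epsilon_n}X+\sqrt{\epsilon_n}Z$, with $Z$ standard and independent of $X$. The rows of $X$ have shapes converging to some $\omega^\lambda$, and $\omega^\lambda\to\omega$ as $\lambda\to\infty$. The law of $(X,V)$ is contiguous to that of $(X,\ker A)$ in the auxiliary model with $n-p$ rows.

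**Proof.** (a) Put $m=n-1-p$. Draw a uniform orthonormal basis $\Theta$ of $\mathbb H\cap U^\perp$ and an independent $m\times m$ Wishart matrix $W$ with identity scale and $n-1$ degrees of freedom. To each row of $W^{1/2}\Theta^\top$ add an independent $N(0,\mathbf 1\mathbf 1^\top/n)$ vector. Multiply by $\sqrt\beta$ and add $\sqrt{1-\beta}$ times a standard matrix. Under $P_0$ the result is standard.

Under $P_{\omega_n}$, let $E$ be the column space of $\tilde S$. Given $S$, the frame $\Theta$ is uniform in $\mathbb H\cap E^\perp$. If $W$ had $n-1-d$ degrees of freedom, the output rows would therefore be independent $N(0,I-\beta\Pi_E)$. By F4, the divergence between the two Wishart laws is a sum of $m$ divergences between chi-squared laws. Each is $O(1/p)$, so the sum is bounded.

Finally, $\|\beta\Pi_E-J_S\|=O_P(n^{-1/2})$ by the central limit theorem for the first two sample moments. The conditional divergence between $m$ draws from $N(0,I-\beta\Pi_E)$ and $m$ draws from $N(0,\Omega_S^{-1})$ is thus $O_P(1)$.

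(b) The decomposition exists once $\epsilon_nI\prec\Lambda^{-1}$: subtract $\epsilon_nI$ from the component covariance and rescale. This also gives the stated convergence of shapes.

In the auxiliary model $\ker A=\Omega_X^{1/2}\ker G$. Given $X$, this has the law of the span of $p$ independent $N(0,\Omega_X)$ vectors. Equivalently it is the column space of $G'+\sqrt{\lambda/n}\,XW$, with $G'$ and $W$ standard of sizes $n\times p$ and $d\times p$. Rotating the columns gives
$$
\big[\sqrt{\lambda/n}\,X(WW^\top)^{1/2}+Z,\ \Xi\big].
$$
Replacing $(WW^\top)^{1/2}$ by $\sqrt pI$ gives a matrix with column space $V$. Given $(X,W)$, the divergence between these two Gaussian matrices is
$$
\frac\lambda{2n}\big\|X\{(WW^\top)^{1/2}-\sqrt pI\}\big\|^2=O_P(1).\qquad∎
$$

**Lemma S5.** Let $S$ and $S'$ be random $N\times d$ and $N\times d'$ matrices with densities, and let $d+d'\le p<N$. Let $V$ be a uniform $p$-dimensional subspace containing the columns of $S$. In the analogous model generated by $S'$, let $L'$ be the density of the subspace relative to the uniform law, and let $\langle\cdot\rangle'$ be the posterior expectation over $S'$. Then, for $\varphi\ge0$,

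$$
E\big[L'(V)\langle\varphi(S,S')\rangle'\big]=\frac{\alpha_p}{\alpha_N}E\big[\det(I-MM^\top)^{-(N-p)/2}\varphi(S,S')\big].
$$

On the right $S$ and $S'$ are independent, and $M=(S^\top S)^{-1/2}S^\top S'(S'^\top S')^{-1/2}$.

**Proof.** Let $f$ be the density of the column space $E'$ of $S'$ relative to the uniform law. The measure $L'(V)\langle\cdot\rangle'$ is obtained by drawing $E'$ uniformly inside $V$, weighting by $f(E')$, and drawing $S'$ from its conditional law given $E'$.

Condition on $S$. A uniform $d'$-frame in $V$ has a law invariant under the rotations that fix the columns of $S$. This law is therefore determined by the inner products of the frame with an orthonormal basis of those columns. They follow F3 in dimension $p$. For a uniform frame in $\mathbb R^N$ they follow F3 in dimension $N$. The ratio of the two densities is the stated factor. ∎

## S4. Proof of Theorem 1

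*Part (i).* Fix $\epsilon>0$. Apply the kernel in Lemma S4(a), and reject when $\ell_{m,0}>n(\Phi_\gamma^\beta-\epsilon)$. This test has size at most $e^{-n(\Phi_\gamma^\beta-\epsilon)}$. Its power tends to one by Lemma S3 and contiguity. Consequently
$$
P_{\omega_n}\{\log L_{\omega_n}\le n(\Phi^\beta_\gamma-2\epsilon)\}\le o(1)+e^{-n\epsilon}.
$$
Letting $\beta\uparrow1$ proves the lower bound.

For the upper bound, choose $\lambda$ such that $\Phi_\gamma(\omega^\lambda)<\Phi_\gamma(\omega)+\epsilon$. The event $\{\log L_{\omega_n}(U)>n(\Phi_\gamma(\omega)+2\epsilon)\}$ has $P_0$-probability at most $e^{-n(\Phi_\gamma(\omega)+2\epsilon)}$. Evaluate it at $U=\Pi_{\mathbb H}\ker A$, which is uniform when $A$ is standard. In the auxiliary model of Lemma S4(b), its probability is at most
$$
P\{\ell_{n-p,0}>n(\Phi_\gamma(\omega)+\epsilon)\}+e^{-n\epsilon}\to0.
$$
Contiguity transfers this to $P_{\omega_n}$.

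For the Bayes factor, the upper bound follows from $E_{\omega_n}(B_{k,1}/L_{\omega_n})\le1$. For the lower bound, choose a neighbourhood $\mathcal N$ of $\omega$ on which the one-observation divergence $\mathrm{KL}(\omega_n\|\omega')$ is at most $\epsilon$ for large $n$. Let $\bar L$ be the prior average of $L_{\omega'}$ over $\mathcal N$. Convexity and data processing give

$$
E_{\omega_n}\{\log(L_{\omega_n}/\bar L)\}_+\le n\epsilon+1.\tag{S5}
$$

So $B_{k,1}\ge\pi_k(\mathcal N)e^{-n\sqrt\epsilon}L_{\omega_n}$ with probability at least $1-\sqrt\epsilon-o(1)$. Let $\epsilon\to0$.

*Part (ii).* It suffices to prove the result for $V$. Let $L$ be its density, and let $S'$ be a posterior draw of $S$ given $V$. We first show that $S^\top S'/n\to0$ in probability.

Choose $\gamma'\in(\gamma_c(\omega),\gamma)$. By Proposition 1, $\Phi_{\gamma'}(\omega^\lambda)=0$ for all large $\lambda$. Put $m=n-p$ and $m'=\lfloor(1-\gamma')n\rfloor$. In the auxiliary model of Lemma S4(b), Lemmas S2(a) and S3 and monotonicity of $\Delta$ give
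$$
\tfrac14E\|\langle J_x\rangle\|^2\le\Delta(m,0)\le\frac{nF(m',0)}{m'-m}\to0.
$$
Any rank-$d$ projection $\Pi$ computed from $A$, possibly with randomization, therefore satisfies
$$
E\operatorname{tr}(\Pi J_X)\le\sqrt d\,E\|\langle J_x\rangle\|\to0.
$$
Hence $\|\Pi X\|=o_P(\sqrt n)$. By contiguity this also holds when $\Pi$ is computed from $V$. It follows that $\|\Pi S\|/\sqrt n\le\{d/(1+\lambda\gamma)\}^{1/2}+o_P(1)$. Take $\Pi$ to project onto the columns of $S'$ and let $\lambda\to\infty$. This proves the claim.

Put $T=S^\top S'/n$. Let $\varphi$ indicate that $T$, $S^\top S/n-I$ and $S'^\top S'/n-I$ all have norm at most $\epsilon$. We have shown that $\langle\varphi\rangle\to1$ in probability for each $\epsilon>0$.

Apply Lemma S5 with $N=n$. For independent $S$ and $S'$, the matrix $T$ is an average of independent centred matrices with identity covariance and a finite exponential moment. So $\sqrt nM$ converges to a standard $d\times d$ matrix $G$.

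Choose $\delta<\delta_1<\delta_2<1$ and then $\epsilon$ small. On $\{\varphi=1\}$ the determinant factor is at most $e^{\delta_1n\|T\|^2/2}$. Chernoff's bound over a finite net of directions gives $P(\|T\|\ge t)\le Ce^{-\delta_2nt^2/2}$ for $t\le\epsilon$. The integrand is thus uniformly integrable, and
$$
E[L\langle\varphi\rangle]\to\gamma^{d^2/2}Ee^{\delta\|G\|^2/2}=1.
$$

By Hölder's inequality,
$$
E\big[\langle\varphi\rangle^{1/3}\big]\le\big(E[L\langle\varphi\rangle]\big)^{1/3}\big(EL^{-1/2}\big)^{2/3}.
$$
These expectations are under the mixture, so $EL^{-1/2}$ is the Hellinger affinity between the law of $V$ and the uniform law. It tends to one, which proves Part (ii).

*Part (iii).* Write the centred data as $\tilde Y=\Theta_YT$ by Gram–Schmidt. By F5 we need only consider tests based on $\Theta_Y$. We construct a prior on the orientation of the mixture under which $\Theta_Y$ is contiguous to its null law.

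Put $N=n-1$. For $j\le p$, let $u_j$ be the first $d$ coordinates of an independent uniform unit vector in $\mathbb R^{N-j+1}$. For $j=p,\ldots,1$ define
$$
w_j=(I-R_j)^{1/2}u_j,\qquad R_j=\sum_{l>j}w_lw_l^\top.
$$
Since $\|u_j\|<1$, induction gives $R_j\prec I$. Let $W$ have rows $w_j$.

Let $Y$ be standard and independent of $W$. Row $j$ of $TW$ is $T_{jj}w_j+\sum_{l>j}T_{jl}w_l$. Condition on the later rows of $T$ and $W$. By F4, $T_{jj}u_j\sim N(0,I_d)$, so the two terms are independent $N(0,I-R_j)$ and $N(0,R_j)$. Hence $TW$ is exactly a standard matrix.

Let $W_0$ be a uniform orthonormal basis of the column space of $W$, and put $S=YW_0$. Write
$$
S=\mathbf 1\bar s^\top+\sqrt n\,\Theta_SH,\qquad H=(\tilde S^\top\tilde S/n)^{1/2}.
$$
The matrix $S$ is standard, so $\Theta_S$ is independent of $(\bar s,H)$. The column space of $\Theta_S$ is that of $\Theta_YTW$. Therefore, given $\Theta_Y$, the frame $\Theta_S$ is uniform in $U$.

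Let $r(S)=\prod_if_\omega(s_i)/\phi(s_i)$, where $f_\omega$ and $\phi$ are the densities of $s$ and $N(0,I)$. Let $\bar r(\Theta_S)$ be its conditional expectation given $\Theta_S$. Reweighting the joint null law by $r$ gives a law $P'$ under which the data have shape $\omega$ and random orientation $W_0$. Reweighting by $\bar r$ gives a law $P''$. Under $P''$, the density of $\Theta_Y$ is the average of $\bar r$ over frames in $U$, which is $L_\omega(U)$. By Part (ii), this law of $\Theta_Y$ approaches the null in total variation.

It remains to show that $r/\bar r$ is tight under $P'$. Replace $(\bar s,H)$ by an independent draw from its null law, and call the resulting matrix $S^\dagger$. Then $\bar r=E\{r(S^\dagger)\mid S\}$. The rows of $S^\dagger$ are obtained from those of $S$ by an affine map within $O_P(n^{-1/2})$ of the identity.

The function $\log(f_\omega/\phi)$ has bounded Hessian. By integration by parts, its gradient $g$ satisfies $Eg(s)=0$ and $Eg(s)s^\top=0$. A second-order Taylor expansion thus gives $\log r(S^\dagger)-\log r(S)=O_P(1)$. Hence $\bar r/r$ is bounded away from zero in probability, and $P'$ is contiguous to $P''$.

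A test based on $\Theta_Y$ with vanishing size therefore has vanishing power under $P'$, so its worst-case power cannot tend to one. ∎

## S5. Proof of Theorem 2

*Part (i).* Condition on the first two batches and the randomization. If the slope is nonzero, the predictions in Step 4 are independent draws from a common-variance mixture with at most $k$ components. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(\hat k_h>k)\le2e^{-2h/\sqrt n}$. Sum over $h$.

*Part (ii).* By Part (i) it suffices to treat $h=\lfloor\epsilon n\rfloor$, with $\epsilon>0$ so small that $\gamma/(1-2\epsilon)<\gamma_c(\omega)$. By invariance take $y_i=(s_i,\xi_i)$. Represent the true shape in the smallest dimension $d$, so that the $c_j$ span $\mathbb R^d$.

*A fact about regression.* Consider the first $n'$ observations, where $p/n'$ has a limit below one. Let $v$ be a randomized invariant statistic of them with $\|v\|^2\le n'$, and let $(a,w)$ be its least-squares slope on $(s,\xi)$. We claim that

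$$
\|w\|=O_P(1),\qquad a=\tilde S^\top v/n'+o_P(1).\tag{S6}
$$

Let $E$ be the column space of $\tilde S$ and put $\Xi_\perp=(I-\Pi_E)\tilde\Xi$. Then $w$ is the slope of $v$ on $\Xi_\perp$. This is a standard matrix in a space of dimension $n'-1-d$, so its smallest singular value is of order $\sqrt n$. Thus $\|w\|=O_P(1)$.

The subspace $U$ is determined by $(S,\Xi_\perp)$. Given $(S,\Xi_\perp,v)$, the columns of $\Pi_E\tilde\Xi$ therefore remain independent standard Normal vectors in $E$. It follows that $\|\Pi_E\tilde\Xi w\|=O_P(1)$. Now $a=(\tilde S^\top\tilde S)^{-1}\tilde S^\top(v-\tilde\Xi w)$ gives (S6).

*Steps 1 and 2.* On the first batch, Theorem 1(i) gives $B^\circ\ge e^{cn}$ with probability tending to one, for some $c>0$. Apply Lemma S5 in the centred space, with $S'$ generated under $\pi^\circ$. Since $\det(I-MM^\top)\ge1-\|M\|^2$,
$$
E\big[B^\circ\langle\mathbf 1\{\|M\|\le r\}\rangle'\big]\le(1-r^2)^{-n/2}.
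$$
For small fixed $r$, the posterior draw thus has $\|M\|>r$ with probability tending to one. As $v$ has a uniform direction in the drawn space, $\|\tilde S^\top v\|/n_1$ is bounded away from zero in probability.

By (S6), the second-batch predictions have the form $x_i=a^\top s_i+\sigma\zeta_i+b_0$, with independent standard Normal $\zeta_i$. The pair $(a,\sigma)$ is tight in $(\mathbb R^d\setminus\{0\})\times[0,\infty)$.

*Step 3.* The uniform phase $\theta$ absorbs $b_0$. By (S6) and the law of large numbers, the new slope $(a',w')$ satisfies $\|w'\|=O_P(1)$ and
$$
a'=\frac\epsilon{1-\epsilon}\operatorname{Re}\Big\{e^{\mathrm i\theta}E_{s,\zeta}\big[se^{\mathrm it(a^\top s+\sigma\zeta)}\big]\Big\}+o_P(1).
$$
The inner product of the expectation with $c_i-c_j$ equals
$$
e^{-t^2(a^\top\Lambda^{-1}a+\sigma^2)/2}\sum_l\eta_le^{\mathrm ita^\top c_l}(c_i-c_j)^\top(c_l+\mathrm it\Lambda^{-1}a).
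$$

Group the indices by the value of $a^\top c_l$. There are at least two groups, because $a\neq0$ and the $c_l$ span $\mathbb R^d$ with weighted mean zero. By (2.2), each group contributes an exponential multiplied by a nonzero polynomial in $t$. Such functions are linearly independent, so the sum is a nonzero analytic function.

For each $a\ne0$ and $\sigma$, the leading term of $(c_i-c_j)^\top a'$ is therefore nonzero for almost every $(t,\theta)$. By continuity, tightness and the independence of $(t,\theta)$, the quantity $\min_{i\ne j}|(c_i-c_j)^\top a'|$ is bounded away from zero in probability.

*Step 4.* Up to translation, and with probability arbitrarily close to one, the law of the final predictions lies in a compact family of Normal mixtures with exactly $k$ components. A continuous distribution that is a limit of common-variance mixtures with fewer than $k$ components is again such a mixture. Indeed, the variance can tend neither to zero nor to infinity, and escaping means must lose their weight. By identifiability (Teicher, 1963), the compact family has positive Kolmogorov distance from the smaller mixtures. Hence $P(\hat k_h<k)\to0$. ∎

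## S6. Proof of Theorem 3

*Part (i).* By Theorem 1(ii) we may work under $P_0$. Choose compact sets $\mathcal K_-\subset\{\gamma_c<\gamma\}$ and $\mathcal K_+\subset\{\gamma_c>\gamma\}$ whose interiors carry all but $\epsilon$ of the mass of $\pi_k$. For large $n$ the remainder has prior mass at most $2\epsilon$. Its contribution to $B_{k,1}$ has expectation at most $2\epsilon$, because $E_0L_\omega=1$.

Theorem 1 allows convergent sequences of shapes, so its conclusions are uniform on compact sets. Thus $\sup_{\mathcal K_-}E_0|L_\omega-1|\to0$, and the contribution of $\mathcal K_-$ is its prior mass plus $o_P(1)$. For $\mathcal K_+$, note that $P_0(B^\circ>n)\le1/n$. Writing $\pi_{k,n}$ for the prior at sample size $n$,
$$
E_0\Big[\mathbf 1\{B^\circ\le n\}\int_{\mathcal K_+}L_\omega\,d\pi_{k,n}\Big]\le\sup_{\mathcal K_+}P_\omega(B^\circ\le n)\to0.
$$
Letting $\epsilon\to0$ proves the result.

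*Part (ii).* By Proposition 1(ii), for fixed weights each ray of means meets $\{\gamma_c=\gamma\}$ at most once. This set is therefore Lebesgue null, and Part (i) applies.

Draw $(k,\omega)$ from the prior. Put $\bar k=k$ if $\gamma_c(\omega)>\gamma$, and $\bar k=1$ otherwise. For almost every draw, $P_\omega(\hat k=\bar k)\to1$. This follows from Theorem 2(ii) in the first case, and from Theorems 2(i) and 1(ii) in the second.

A posterior draw $\bar k'$ has the same joint law with $\hat k$ as $\bar k$ does. By bounded convergence,
$$
P(\bar k'\ne\bar k)\le2P(\hat k\ne\bar k)\to0.
$$
For $k\ge2$, the event $\bar k'=k$ implies that the drawn model is $\mathcal M_k$. The claim follows.

*Part (iii).* Apply (S5) to a ball of radius $1/n$ around the true shape $\omega$. The one-observation divergence on this ball is $O(1/n)$, and its prior mass is at least a negative power of $n$. Hence $B_{k^*,1}\ge n^{-C}L_\omega$ with probability tending to one. For $k<k^*$, Theorem 2(i) gives
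$$
E_\omega\big[\mathbf 1\{\hat k>k\}B_{k,1}/L_\omega\big]\le2ne^{-2n^{1/4}}.
$$
Since $P_\omega(\hat k>k)\to1$, Markov's inequality completes the proof. ∎

## S7. Proofs of the corollaries

*Corollary 1.* Theorem 3(i) shows that (a) and (c) are equivalent. Together with Theorem 3(ii) they imply (b). Finally, (b) implies (a) because $P(\mathcal M_1)>0$. ∎

*Corollary 2.* Under $\omega_4$, $s$ is an equal mixture of $N(\pm2^{-1/2},1/2)$. A Gaussian integral gives
$$
\chi^2_{\omega_4}=(e^{1/3}+e^{-1})/\sqrt3-1<0.0182.
$$
By symmetry the third Hermite coefficient also vanishes, so (S2) improves to $\mathcal D(r)\le0.0182\,r^4$. Meanwhile
$$
g_\gamma(r)\ge\frac\gamma2\Big(\frac12+\frac13+\frac14\Big)r^4=\frac{13\gamma}{24}r^4.
$$
Thus $\gamma_c(\omega_4)\le0.0336$, and it is positive by Proposition 1.

The Gamma prior on $\kappa$ has coefficient of variation tending to zero. Fixing its 5% quantile at 4 therefore forces $\kappa\to4$ in prior probability. The weights tend to $1/2$. The shape prior converges to the point mass at $\omega_4$, and Theorem 3(i) gives both limits. ∎
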